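# Differentially Private Convex Programming: Hard Constraints at the Price of a Small Robust Counterpart

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex programs are often built from many statistics of a sensitive database, and their constraints often must hold exactly. Perturbing all of the statistics protects privacy, but at a cost that is polynomial in their number. We show that this number need only enter logarithmically.

Consider a bounded convex program in $n$ variables with a public strictly feasible point. Its objective and constraints may depend arbitrarily on $p$ bounded statistics, each of sensitivity one. For $\epsilon\le1$, we give an $(\epsilon,\delta)$-differentially private mechanism that always satisfies the true constraints. Up to a tolerance that also enters logarithmically, its output is as good as the best solution that is robust to errors of size $\tilde O(\sqrt n/\epsilon)$ in every statistic. It runs in polynomial time when the costs and constraints are concave in the statistics, which includes linear programs with private $A$, $b$, and $c$.

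For bounded convex losses that are 1-Lipschitz in the statistics in the maximum norm, we obtain expected sub-optimality $O(\sqrt{n\log(2p)\log(1/\delta)}/\epsilon)$. This rate is optimal up to a constant, and it also bounds the required robustness radius from below, when $p\ge n^2$, $\delta\le(\epsilon/n)^2$, and $n\ge C\log p\log(1/\delta)$.

## 1 Introduction

Decision systems commonly estimate costs, capacities, and risks from user data and then solve a convex program. The solution can reveal the data. At the same time, the constraints may encode budgets or safety requirements that cannot be relaxed.

Muñoz Medina et al. (2021) reconciled differential privacy with exact feasibility for constraints $Ax\le b$ with private $b$. Benvenuti et al. (2025) did so for linear programs in which $A$, $b$, and $c$ are all private, and they left nonlinear and stochastic constraints as future work. Both mechanisms privatize the entire program, and so they pay for every coefficient that a user can influence. If one record can move each entry of an $m\times n$ matrix by $\Delta$, then each entry is tightened by about $mn\Delta/\epsilon$. Yet only $n$ numbers are published.

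This paper asks what hard constraints cost when only the solution is released. We measure the cost by the *robust counterpart of radius $s$*, in which a solution must withstand an error of $s$ times the sensitivity in every statistic. The mechanisms above tighten constraints in this way, and the benchmark makes sense for any convex program. Write $L=\log(15/\delta)$. For bounded problems with $n$ variables and $p$ statistics, and for $\epsilon\le1$, our contributions are:

- We privately minimize any convex loss with values in $[0,1]$, with any dependence on the statistics. The output is always within $\xi$ of the robust optimum of radius
$$O\Big(\epsilon^{-1}\sqrt{(n+L)L}\,\log\big(p(n+L)/\xi\big)\Big)$$
(Theorem 3.3).
- Given a public strictly feasible point, we extend this guarantee to programs with private convex constraints, all of which hold with probability one (Theorem 3.4).
- We implement both mechanisms in polynomial time when the costs and constraints are concave in the statistics (Theorem 3.5). For arbitrary dependence, polynomially many function evaluations cannot give a radius much below $\sqrt p$ (Theorem 3.6).
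- For losses that are 1-Lipschitz in the statistics, we obtain expected sub-optimality $O(\sqrt{nL\log(2p)}/\epsilon)$ (Theorem 4.1). In the parameter range given in the abstract, we prove a matching lower bound, which also applies to the radius (Theorem 4.2).

The mechanisms rest on one construction. We bound the loss of a candidate solution, in all scenarios at once, by a sum of exponentials centered at the true statistics. The candidate's score is the least squared norm of the coefficients of such a sum. Moving the center only rescales the coefficients. As a result, the score is almost concave in the data and almost convex jointly in the data and the solution. The Prékopa–Leindler inequality turns these two properties into privacy.

### 1.1 Related Work

Table 1 compares bounds that do not grow polynomially with the magnitude of the coefficients. In the generality considered here, the best earlier approaches known to us are Gaussian noise on all statistics, which costs $\sqrt p$, and the exponential mechanism (McSherry and Talwar 2007; Han, Topcu, and Pappas 2014), which costs $n$.

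| Approach | Private data | Cost |
|---|---|---|
| Muñoz Medina et al. (2021) | $b$ | $m$ |
| Benvenuti et al. (2025) | $A,b,c$ | $mn$ |
| Gaussian noise on all coefficients | $A,b,c$ | $\sqrt{mn}$ |
| Exponential mechanism | $A,b,c$ | $n$ |
| This work | $A,b,c$ | $\sqrt n$ |

*Table 1: Cost of privacy for a dense $m\times n$ linear program in which one record can move every private coefficient. Costs are in units of sensitivity over $\epsilon$, with logarithms omitted. If a record moves only a few coefficients, then the first two approaches cost much less and can be preferable.*

Hsu et al. (2014) introduced low-sensitivity linear programs; see also Haris, Choi, and Laksanawisit (2026). Their multiplicative weights solvers may violate constraints, and their errors grow polynomially with the magnitude of the coefficients, so those bounds are incomparable with ours. Kaplan et al. (2025) and Ene et al. (2025) study a different model, in which each user owns a constraint and some constraints must be dropped.

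Rates of order $\sqrt n$ are known for private convex learning (Bassily, Smith, and Thakurta 2014), and Gopi, Lee, and Liu (2022) attain them by log-concave sampling. There the constraints are public, and the error is proportional to a Lipschitz constant in $x$ times a diameter. General conversions from statistical robustness to privacy (Asi, Ullman, and Zakynthinou 2023; Hopkins et al. 2023) pay linearly in the dimension. Black-box privacy wrappers (Linder et al. 2025; Afzali, Ashtiani, and Smith 2026) use nearby sub-databases as their benchmark.

Our benchmark goes back to Soyster (1973). Concavity in the data is a standard condition for robust counterparts to be tractable (Ben-Tal, den Hertog, and Vial 2015). Our score is related to globalized robust counterparts (Ben-Tal, Boyd, and Nemirovski 2006), which let violations grow with the distance from the nominal data, and to the regularization of Lasry and Lions (1986). Our lower bound uses fingerprinting (Bun, Ullman, and Vadhan 2014) with the group privacy argument of Steinke and Ullman (2016).

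### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$, and $\mathcal U=\{\pm e_1,\dots,\pm e_p\}$ is the set of signed basis vectors of $\mathbb R^p$. A convex body is a compact convex set with non-empty interior. Logarithms are natural unless marked otherwise. Throughout,
$$\epsilon\in(0,1],\qquad \delta\in(0,\tfrac12),\qquad L=\log(15/\delta),\qquad N=n+L .$$

## 2 Preliminaries and Problem Formulation

### 2.1 Convex Programming

A database $D$ determines a vector of statistics $\theta=\theta(D)\in\mathbb R^p$ and the program
$$\underset{x\in X}{\text{maximize}}\ \ f(x,\theta)\qquad\text{subject to}\quad g_i(x,\theta)\le0,\quad i\in[m].\tag{P}$$
Two databases are *adjacent* if they differ in at most one record.

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is a public convex body. The statistics lie in a public compact box $\Theta\subset\mathbb R^p$ with non-empty interior. Adjacent databases satisfy $\|\theta(D)-\theta(D')\|_\infty\le1$.

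The last condition is a choice of units for each statistic. Public linear equalities can be handled by working in their solution space.

**Assumption 2.2.** The functions $f:X\times\Theta\to[0,1]$ and $g_i:X\times\Theta\to[-1,1]$ are public. For every $z\in\Theta$, the function $f(\cdot,z)$ is concave and each $g_i(\cdot,z)$ is convex. There are public $x^\circ\in X$ and $\sigma\in(0,1]$ with $g_i(x^\circ,z)\le-\sigma$ for all $i\in[m]$ and $z\in\Theta$.

The point $x^\circ$ may be a useless decision, such as allocating nothing. The margin $\sigma$ will appear only inside a logarithm. We do not assume continuity in $z$.

Let $B(\theta,s)=\{z\in\Theta:\|z-\theta\|_\infty\le s\}$. The robust counterpart of (P) of radius $s$ has value
$$\mathrm{OPT}_s(\theta)=\sup\Big\{\inf_{z\in B(\theta,s)}f(x,z)\ :\ x\in X,\ \ g_i(x,z)\le0\ \text{ for all }i\in[m],\ z\in B(\theta,s)\Big\}.$$

A *loss* is a public bounded function $F:X\times\Theta\to\mathbb R$ that is convex in its first argument. Its robust value is
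$$v_s(\theta)=\inf_{x\in X}\ \sup_{z\in B(\theta,s)}F(x,z).$$

**Definition 2.3 (Tractability).** A loss is *tractable* if it is given as the maximum of finitely many bounded functions $F_i(x,z)$ that are convex in $x$ and concave in $z$. Problem (P) is *tractable* if $-f$ and all $g_i$ are concave in $z$. In both cases the functions are given by evaluation oracles, and $X$ is given by a membership oracle together with concentric inner and outer balls.

We count oracle calls and operations on real numbers. *Polynomial time* means polynomial in $n$, $p$, the number of functions, and $1/\epsilon$, and polylogarithmic in the remaining parameters. These are $1/\delta$, $1/\sigma$, the inverse tolerance $1/\xi$, the ratio of the two radii, the diameter of $\Theta$, and a given bound on the $|F_i|$.

### 2.2 Differential Privacy

**Definition 2.4 (Dwork and Roth 2014).** A mechanism $\mathscr M$ is $(\epsilon,\delta)$-differentially private if
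$$\mathbb P[\mathscr M(D)\in T]\le e^\epsilon\,\mathbb P[\mathscr M(D')\in T]+\delta$$
for all adjacent $D,D'$ and all measurable sets $T$.

Iterating this inequality gives *group privacy*. For databases that differ in at most $q$ records, it holds with $q\epsilon$ in place of $\epsilon$ and $\delta e^{q\epsilon}/\epsilon$ in place of $\delta$.

### 2.3 Problem Statements

**Problem 1.** Privately minimize an arbitrary loss, matching its robust value at a radius that is logarithmic in $p$.

**Problem 2.** Do the same for Problem (P) while always satisfying its true constraints.

**Problem 3.** Give conditions under which these mechanisms run in polynomial time.

**Problem 4.** Determine how much sub-optimality, and how large a radius, privacy requires.

## 3 Private Constraints

This section solves Problems 1, 2, and 3.

### 3.1 Exponential Envelopes

Fix $\beta>0$. For non-negative coefficients $y=(y_u)_{u\in\mathcal U}$ and $d\in\mathbb R^p$, let
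$$\Pi_y(d)=\sum_{u\in\mathcal U}y_u\,e^{\beta u^Td}.$$

**Definition 3.1.** The *energy* of a bounded function $G:\Theta\to\mathbb R$ at a center $\theta\in\mathbb R^p$ is
$$\mathcal E(G,\theta)=\min\big\{\|y\|_2^2\ :\ y\ge0,\ \ G(z)\le\Pi_y(z-\theta)\ \text{ for all }z\in\Theta\big\}.$$

The minimum exists because the set of admissible $y$ is closed and non-empty. Energy is monotone in $G$, and $\mathcal E(cG,\theta)=c^2\mathcal E(G,\theta)$ for $c>0$. The center need not lie in $\Theta$, which the privacy proofs will use.

**Lemma 3.2.** Let $G,G_0,G_1$ be bounded functions on $\Theta$.

(a) If $H=\sup_{z\in\Theta}G(z)_+\,e^{-\beta\|z-\theta\|_\infty}$, then $H^2/(2p)\le\mathcal E(G,\theta)\le2pH^2$.

(b) Let $\theta_0,\theta_1\in\mathbb R^p$, $\tau\in[0,1]$, and $a\ge2\beta\|\theta_1-\theta_0\|_\infty$. Put $\theta_\tau=(1-\tau)\theta_0+\tau\theta_1$ and
$$M=\max_{|t|\le a}\big[(1-\tau)e^{-\tau t}+\tau e^{(1-\tau)t}\big].$$
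Then
$$(1-\tau)\,\mathcal E(G,\theta_0)+\tau\,\mathcal E(G,\theta_1)\le M\,\mathcal E(G,\theta_\tau),\tag{1}$$
$$\mathcal E\big((1-\tau)G_0+\tau G_1,\ \theta_\tau\big)\le M\big[(1-\tau)\,\mathcal E(G_0,\theta_0)+\tau\,\mathcal E(G_1,\theta_1)\big].\tag{2}$$

(c) If $a\le1$, then $M\le1+\tau(1-\tau)a^2$. If $\tau=\frac12$, then $M\le e^{a^2/8}$ for every $a$.

*Proof.* See Appendix B.1.

Part (a) says that energy measures robustness up to a factor polynomial in $p$. Such a factor corresponds to a change of only $O(\log(2p)/\beta)$ in radius. Parts (b) and (c) give concavity and joint convexity up to errors of second order in $\beta$.

### 3.2 The Mechanism

Algorithm 1 first privately chooses a level $\ell$ that can be attained robustly. It then samples a point whose excess loss over $\ell$ has low energy.

> **Algorithm 1: Privately Minimizing a Loss**
>
> **Inputs:** a loss $F$ with values in $[0,1]$, $\theta=\theta(D)$, $\epsilon$, $\delta$, and a tolerance $\xi\in(0,1)$.
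> **Output:** a point $\tilde x\in X$.
>
> 1. Set
> $$\beta=\frac{\epsilon}{18\sqrt{NL}},\qquad r=\Big\lceil\frac1\beta\log\frac{28pN}{\xi}\Big\rceil,\qquad\gamma=\frac{\xi}{14r},\qquad\zeta=\frac{\xi}{5\sqrt{pN}}.$$
> 2. For $j\in[3r]$, deterministically compute $\hat v_j\in[v_j(\theta),v_j(\theta)+\gamma]$ and set $w_j=\hat v_j+2\gamma j$.
> 3. Let $k(\ell)=|\{j:w_j\le\ell\}|$. Draw $\ell\in[0,2]$ with density proportional to $\exp(-\frac\epsilon4|k(\ell)-2r|)$.
> 4. Let $W(x,\theta)=\mathcal E\big((F(x,\cdot)-\ell)/\zeta,\ \theta\big)$. Draw $x\in X$ with density proportional to $e^{-W(x,\theta)}$, up to total variation error $e^{-L}$.
> 5. If $F(x,\theta)\le w_{3r}+\xi/2$, output $\tilde x=x$. Otherwise output a point $\tilde x$ with $F(\tilde x,\theta)\le v_0(\theta)+\xi$.

The second branch of Step 5 is not private on its own. It is taken so rarely that it can be charged to $\delta$.

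### 3.3 Characterizing Privacy

**Theorem 3.3 (Solution to Problem 1).** *Let Assumption 2.1 hold, and let $F$ be a loss with values in $[0,1]$. Then Algorithm 1 is $(\epsilon,\delta)$-differentially private. With probability one,*
$$F(\tilde x,\theta)\le v_s(\theta)+\xi,\qquad\text{where}\quad s=3r=O\Big(\frac{\sqrt{NL}}{\epsilon}\log\frac{pN}{\xi}\Big).$$

*Proof.* See Appendix B.2.

A typical sample has energy $O(N)$, and one record changes this energy by $O(N\beta)$. The usual analysis of the exponential mechanism would therefore require $\beta\lesssim\epsilon/N$. Our proof shows that the normalizing constant cancels most of the change, so that $N\beta^2\lesssim\epsilon^2/L$ is enough.

### 3.4 Guaranteeing Feasibility

To solve Problem (P) with tolerance $\xi\in(0,1)$, set $\kappa=\sigma\xi/4$ and
$$F(x,z)=\tfrac12\Big[\kappa\big(1-f(x,z)\big)+\max\{0,g_1(x,z),\dots,g_m(x,z)\}\Big].\tag{3}$$
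Run Algorithm 1 on $F$ with tolerance $\kappa\xi/4$ to obtain $\tilde x$, and release
$$\tilde x^*=(1-\tfrac\xi2)\,\tilde x+\tfrac\xi2\,x^\circ .$$

**Theorem 3.4 (Solution to Problem 2).** *Let Assumptions 2.1 and 2.2 hold. Then $\tilde x^*$ is $(\epsilon,\delta)$-differentially private. With probability one it satisfies every constraint of Problem (P), and*
$$f(\tilde x^*,\theta)\ge\mathrm{OPT}_s(\theta)-\xi,\qquad\text{where}\quad s=O\Big(\frac{\sqrt{NL}}{\epsilon}\log\frac{pN}{\sigma\xi}\Big).$$

*Proof.* See Appendix B.3.

The radius does not involve the number of constraints or a Hoffman constant. Each instance loses only what it would lose to robustness at radius $s$, plus the tolerance.

### 3.5 Running Time

**Theorem 3.5 (Solution to Problem 3).** *If the loss in Theorem 3.3 is tractable, then Algorithm 1 can be run in polynomial time. If Problem (P) is tractable, then the same holds for the mechanism of Theorem 3.4.*

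*Proof.* See Appendix B.4.

Some assumption on the dependence on $z$ is needed for efficiency, even with a single variable.

**Theorem 3.6.** *Let $X=[0,1]$ and $\Theta=[-1,100p+1]^p$. Consider an algorithm that receives $\theta\in\Theta$ and evaluates a loss $F$ at most $Q$ times. Suppose that, for every loss with values in $[0,1]$, it is $(\epsilon,\delta)$-differentially private for inputs at $\ell_\infty$-distance at most one and always achieves $F(\tilde x,\theta)\le v_s(\theta)+\frac14$. Then*
$$Q\ge\frac1{100}\exp\Big(\frac{p}{8(s+1)^2}\Big).$$

*Proof.* See Appendix B.5.

## 4 Accuracy

This section solves Problem 4. We first sharpen the dependence on $p$ by using the logarithm of the energy. Set
$$\beta=\epsilon\sqrt{\frac{\log(2p)}{18nL}},\qquad\eta=\epsilon\sqrt{\frac{n}{18L\log(2p)}},\qquad V(x,\theta)=\frac1{2\beta}\log\mathcal E\big(e^{\beta F(x,\cdot)},\theta\big),$$
and draw $\tilde x\in X$ with density proportional to $e^{-\eta V(x,\theta)}$.

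**Theorem 4.1.** *Let Assumption 2.1 hold, let $F$ be a loss, and put $\alpha=9\sqrt{nL\log(2p)}/\epsilon$. This mechanism is $(\epsilon,\delta)$-differentially private, and*
$$\mathbb E\,F(\tilde x,\theta)\le\inf_{x\in X}\sup_{z\in\Theta}\big[F(x,z)-\|z-\theta\|_\infty\big]+\alpha.\tag{4}$$
*In particular:*

*(i) If every $F(x,\cdot)$ is 1-Lipschitz in $\ell_\infty$, then $\mathbb E\,F(\tilde x,\theta)\le\inf_xF(x,\theta)+\alpha$.*

*(ii) If $F$ has values in $[0,1]$ and $s=\alpha/\xi$, then the mechanism applied to $sF$ gives $\mathbb E\,F(\tilde x,\theta)\le v_s(\theta)+\xi$.*

*If $F$ is tractable, then the same guarantees can be obtained in polynomial time.*

*Proof.* See Appendix B.6.

The bound in (i) does not depend on the diameter of $X$, on the range of $F$, or on any Lipschitz constant in $x$. The next result shows that each factor in $\alpha$ is needed.

**Theorem 4.2 (Solution to Problem 4).** *There are universal constants $c,C>0$ with the following property. Suppose that*
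$$n\ge2,\qquad p\ge n^2,\qquad\delta\le(\epsilon/n)^2,\qquad n\ge C\log p\,\log(1/\delta),$$
*and let $\alpha^*=c\sqrt{n\log p\log(1/\delta)}/\epsilon$. Then there are instances satisfying Assumption 2.1 of each of the following kinds.*

*(i) A tractable loss, 1-Lipschitz in the statistics, for which every $(\epsilon,\delta)$-differentially private mechanism has expected sub-optimality at least $\alpha^*$ on some database.*

*(ii) A tractable loss with values in $[0,1]$ for which such a mechanism can guarantee $\mathbb E\,F\le v_s+10^{-4}$ only if $s\ge\alpha^*$.*

*(iii) A linear program satisfying Assumption 2.2 with $\sigma=\frac12$ for which such a mechanism can be always feasible and guarantee $\mathbb E\,f\ge\mathrm{OPT}_s-10^{-4}$ only if $s\ge\alpha^*$.*

*Proof.* See Appendix B.7.

In this range, Theorem 4.1(i) is optimal up to a constant, and so is the radius in Theorem 4.1(ii) for each fixed $\xi\le10^{-4}$. The radii in Theorems 3.3 and 3.4 exceed $\alpha^*$ by a factor $O(\sqrt{\log p})$ when $1/\xi$ and $1/\sigma$ are polynomial in $p$. We do not close that last gap.

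## 5 Examples

**Linear programs.** Consider maximizing $c^Tx$ subject to $Ax\le b$ over a public convex body $X\subset\mathbb R^n_+$. Suppose that each coefficient lies in a public interval, and that a public point is strictly feasible for all coefficients in these intervals. Let $\Delta^A,\Delta^b,\Delta^c$ be public entrywise bounds on the effect of one record, with value zero for public coefficients.

Take as statistics the private coefficients divided by their bounds, so that $p\le mn+m+n$. After the objective and constraints are rescaled, Theorems 3.4 and 3.5 give in polynomial time a private point with $A\tilde x^*\le b$ and
$$c^T\tilde x^*\ \ge\ \max\big\{(c-s\Delta^c)^Tx\ :\ x\in X,\ (A+s\Delta^A)x\le b-s\Delta^b\big\}-\xi R_c .$$
Here $s=\tilde O(\sqrt n/\epsilon)$, and $R_c$ is the public range of the objective. Each coefficient is tightened in proportion to its own sensitivity, so structural zeros cost nothing.

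Suppose further that $A,b,c\ge0$ and $0\in X$, and that on the actual database each sensitivity is at most $\varrho$ times its coefficient, with $s\varrho\le1$. An optimal point scaled by $(1-s\varrho)/(1+s\varrho)$ is then feasible for the tightened program. Hence
$$c^T\tilde x^*\ge(1-3s\varrho)\,\mathrm{OPT}-\xi R_c ,$$
where $\mathrm{OPT}$ is the non-private optimal value.

**Chance constraints.** Let $a$ have independent Gaussian entries with private means $\mu_j$ and variances $\nu_j$. For $\pi\in[\frac12,1)$, the constraint $\mathbb P[a^Tx\le b]\ge\pi$ is equivalent to
$$\mu^Tx+q_\pi\Big(\sum_j\nu_jx_j^2\Big)^{1/2}-b\le0,$$
where $q_\pi\ge0$ is the standard Gaussian quantile. The left side is convex in $x$ and concave in $(\mu,\nu,b)$. Under Assumptions 2.1 and 2.2, any number of such constraints can therefore be enforced in polynomial time, at a radius that is logarithmic in their number.

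## 6 Conclusion

For bounded convex programs with a public strictly feasible point, privacy with exact feasibility costs no more than robustness at radius $\tilde O(\sqrt n/\epsilon)$, plus a small tolerance. This holds for any dependence on the statistics, and in polynomial time for concave dependence. The implementation nests general-purpose convex solvers, and we have not evaluated it numerically. Faster samplers and the remaining logarithmic gap in the radius are natural next questions.

# Technical Appendix

## A Supporting Lemmas

**Lemma A.1 (Prékopa–Leindler; Prékopa 1973).** Let $\Phi,\Phi_0,\Phi_1$ be bounded measurable functions on a convex body $X$, and let $\tau\in(0,1)$. Suppose that
$$\Phi((1-\tau)x_0+\tau x_1)\le(1-\tau)\Phi_0(x_0)+\tau\Phi_1(x_1)\quad\text{for all }x_0,x_1\in X.$$
Then $\int_Xe^{-\Phi}\ge\big(\int_Xe^{-\Phi_0}\big)^{1-\tau}\big(\int_Xe^{-\Phi_1}\big)^\tau$.

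The next lemma is standard; compare Kalai and Vempala (2006).

**Lemma A.2.** Let $\Phi$ be bounded and convex on a convex body $X\subset\mathbb R^n$, with infimum $\Phi_*$. For $c\in(0,1)$,
$$\int_Xe^{-(1-c)\Phi}\le(1-c)^{-n}e^{c\Phi_*}\int_Xe^{-\Phi}.$$
If $x$ has density proportional to $e^{-\Phi}$, then $\mathbb E\,\Phi(x)\le\Phi_*+n$ and $\mathbb P[\Phi(x)>\Phi_*+t]\le2^ne^{-t/2}$.

*Proof.* Fix $x_0\in X$. The map $x\mapsto(1-c)x+cx_0$ sends $X$ into itself and has Jacobian $(1-c)^n$. Convexity therefore gives
$$\int_Xe^{-\Phi}\ge(1-c)^ne^{-c\Phi(x_0)}\int_Xe^{-(1-c)\Phi}.$$
Letting $\Phi(x_0)\to\Phi_*$ proves the first claim, which says that $\mathbb E\,e^{c(\Phi-\Phi_*)}\le(1-c)^{-n}$. Jensen's inequality with $c\to0$ gives the bound on the mean. Markov's inequality with $c=\frac12$ gives the tail bound. ∎

**Lemma A.3.** Let $K$ be a convex body given by a membership oracle and by concentric inner and outer balls whose radii have ratio $R_K$. Let $\Phi:K\to[-M_0,M_0]$ be convex, where $M_0\ge1$, and let $\omega\in(0,\frac12)$. Then one can

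(a) deterministically find a point of $K$ whose value is within $\omega$ of $\inf_K\Phi$, and

(b) sample within total variation $\omega$ of the density proportional to $e^{-\Phi}$ on $K$.

The number of operations, the number of evaluations of $\Phi$, and the number of digits needed from each evaluation are polynomial in $\dim K$ and $\log(R_KM_0/\omega)$.

*Proof.* Part (a) is the reduction from weak optimization to weak membership (Grötschel, Lovász, and Schrijver 1988, Section 4.3), applied to the truncated epigraph of $\Phi$.

For (b), Lovász and Vempala (2006) show how to sample an exponential density on such a body with polynomially many membership queries. Draw $u$ uniformly from $[0,1]$, and apply their algorithm, with error $\omega/3$, to the density proportional to $e^{-t}$ on
$$\{(x,t):x\in K,\ \Phi(x)+u\le t\le M_0+3+\log(1/\omega)\}.$$
The $x$-marginal of this density is within $\omega/3$ of the target. The inner and outer balls can be chosen independently of $u$.

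It remains to allow inexact values of $\Phi$. Suppose that the algorithm makes at most $Q$ membership queries. For fixed random choices of the algorithm, its decision tree contains fewer than $2^Q$ query points $(x,t)$. With probability at least $1-\omega/3$ over $u$, none of them has $|t-\Phi(x)-u|\le\omega2^{-Q}/6$. Evaluating $\Phi$ to that accuracy then answers every query correctly. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 3.2

(a) We have $\Pi_{\mathbf 1}(d)\ge e^{\beta\|d\|_\infty}$, so $y=H\mathbf 1$ is admissible. This gives the upper bound. Every admissible $y$ satisfies $G(z)_+\le\|y\|_1e^{\beta\|z-\theta\|_\infty}$, so $H\le\|y\|_1\le\sqrt{2p}\,\|y\|_2$. This gives the lower bound.

(b) Put $t_u=2\beta u^T(\theta_1-\theta_0)$, so that $|t_u|\le a$.

For (1), let $y$ be optimal for $(G,\theta_\tau)$, and define
$$y^0_u=y_ue^{-\tau t_u/2},\qquad y^1_u=y_ue^{(1-\tau)t_u/2}.$$
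Then $\Pi_{y^0}(z-\theta_0)=\Pi_{y^1}(z-\theta_1)=\Pi_y(z-\theta_\tau)$ for all $z$. Hence $y^i$ is admissible for $(G,\theta_i)$, and
$$(1-\tau)\|y^0\|_2^2+\tau\|y^1\|_2^2=\sum_uy_u^2\big[(1-\tau)e^{-\tau t_u}+\tau e^{(1-\tau)t_u}\big]\le M\|y\|_2^2 .$$

For (2), let $y^i$ be optimal for $(G_i,\theta_i)$, and define
$$y_u=(1-\tau)y^0_ue^{\tau t_u/2}+\tau y^1_ue^{-(1-\tau)t_u/2}.$$
Then $\Pi_y(z-\theta_\tau)=(1-\tau)\Pi_{y^0}(z-\theta_0)+\tau\Pi_{y^1}(z-\theta_1)$, so $y$ is admissible for the averaged function at $\theta_\tau$. By the Cauchy–Schwarz inequality,
$$y_u^2\le\big[(1-\tau)(y_u^0)^2+\tau(y^1_u)^2\big]\,\big[(1-\tau)e^{\tau t_u}+\tau e^{-(1-\tau)t_u}\big].$$
The last factor is at most $M$. Summing over $u$ proves (2).

(c) For the first bound, apply $e^w\le1+w+w^2$, which holds for $|w|\le1$, to both exponentials. The linear terms cancel. For $\tau=\frac12$ we have $M=\cosh(a/2)\le e^{a^2/8}$. ∎

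### B.2 Proof of Theorem 3.3

Fix adjacent databases with statistics $\theta$ and $\theta'=\theta+h$, where $\|h\|_\infty\le1$. Until the last step of the proof, suppose that Step 4 samples exactly.

**Accuracy.** We have $w_{3r}\le v_{3r}(\theta)+7r\gamma=v_{3r}(\theta)+\xi/2$ and $v_0\le v_{3r}$. Both branches of Step 5 therefore give $F(\tilde x,\theta)\le v_{3r}(\theta)+\xi$.

**The level is private.** Since $v_j$ is non-decreasing in $j$, we have $w_{j+1}\ge w_j+\gamma$. Since $B(\theta',j)\subseteq B(\theta,j+1)$, for $j<3r$ we also have
$$w_j(\theta')\le v_{j+1}(\theta)+\gamma+2\gamma j\le w_{j+1}(\theta).$$
The same holds with $\theta$ and $\theta'$ exchanged. Thus $k(\ell)$ changes by at most one between the two databases, and the two densities of $\ell$ have ratio at most $e^{\epsilon/2}$.

**The level is usually good.** Call $\ell$ *good* if $r<k(\ell)<3r$ under $\theta$. All $w_j$ lie in $[0,2]$. At least $r$ integers $k$ satisfy $|k-2r|\le r/2$, and each is the value of $k(\ell)$ on an interval of length at least $\gamma$. Hence
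$$\mathbb P[\ell\text{ is not good}]\le\frac{2e^{-\epsilon r/4}}{r\gamma\,e^{-\epsilon r/8}}=\frac{28}\xi e^{-\epsilon r/8}\le e^{-L}.\tag{5}$$
The last step uses $\epsilon r/8\ge2L\log(28/\xi)\ge L+\log(28/\xi)$.

Fix a good $\ell$, so that $v_r(\theta)<\ell<w_{3r}$. For $t\in\mathbb R$, write
$$W_t(x)=W(x,\theta+th),\qquad Z_t=\int_Xe^{-W_t},\qquad\pi_t=e^{-W_t}/Z_t .$$
Each $W_t$ is bounded by Lemma 3.2(a). It is convex by (2) with equal centers, the convexity of $F$, and the monotonicity of energy.

Some $x$ has $F(x,z)\le\ell$ throughout $B(\theta,r)$, and $F-\ell\le1$ everywhere. Lemma 3.2(a) thus gives
$$\inf_XW_0\le2p\,\big(e^{-\beta r}/\zeta\big)^2\le1 .$$
Let $S=\{x:W_0(x)\le3N\}$. By Lemma A.2,
$$\pi_0(X\setminus S)\le2^ne^{-(3N-1)/2}\le e^{-L}.\tag{6}$$
For $x\in S$, Lemma 3.2(a) gives $F(x,\theta)\le\ell+\zeta\sqrt{6pN}\le w_{3r}+\xi/2$. So every point of $S$ passes the test in Step 5.

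**The sample is private.** Put $\lambda=4L/\epsilon$, $\tau=\lambda/(1+\lambda)$, and $\mu=4\lambda\beta^2$. We have
$$\theta=(1-\tau)(\theta-\lambda h)+\tau(\theta+h).$$
Apply Lemma 3.2 to these two centers with $a=2\beta(1+\lambda)$. Since $1+\lambda\le5L/\epsilon$ and $N\ge L$, we have $a\le1$, and so $M\le1+\mu$.

First, (1) gives $W_{-\lambda}+\lambda W_1\le(1+\lambda)(1+\mu)W_0$. Since $W_0\le3N$ on $S$,
$$\int_Se^{\lambda W_1-(1+\lambda)W_0}\le e^{3(1+\lambda)\mu N}Z_{-\lambda}.\tag{7}$$

Second, (2), the convexity of $F$, and monotonicity give, for all $x_0,x_1\in X$,
$$\frac{W_0((1-\tau)x_0+\tau x_1)}{1+\mu}\le(1-\tau)W_{-\lambda}(x_0)+\tau W_1(x_1).$$
Apply Lemma A.1, and then Lemma A.2 with $1-c=1/(1+\mu)$ and $\inf W_0\le1$. This yields
$$Z_{-\lambda}Z_1^\lambda\le\Big(\int_Xe^{-W_0/(1+\mu)}\Big)^{1+\lambda}\le e^{(1+\lambda)\mu(n+1)}Z_0^{1+\lambda}.\tag{8}$$

Combining (7) and (8), and using $n+1\le N$, we obtain
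$$\int_S\pi_0\Big(\frac{\pi_0}{\pi_1}\Big)^\lambda\le e^{4(1+\lambda)\mu N}=e^{16\lambda(1+\lambda)\beta^2N}\le e^{\lambda\epsilon/4}.$$
Markov's inequality now gives
$$\pi_0\big(\{x\in S:\pi_0(x)>e^{\epsilon/2}\pi_1(x)\}\big)\le e^{-\lambda\epsilon/4}=e^{-L}.\tag{9}$$

**Accounting.** By (5), (6), and (9), the joint density of $(\ell,x)$ under $\theta$ is at most $e^\epsilon$ times that under $\theta'$, except on a set of probability at most $3e^{-L}$. The adjacent pair was arbitrary, so the exact sample is $(\epsilon,3e^{-L})$-differentially private.

On every database, the law of the actual output is within total variation $3e^{-L}$ of the law of the exact sample. Indeed, (5) and (6) bound the probability of the second branch of Step 5, and inexact sampling adds $e^{-L}$. The output is therefore $(\epsilon,\delta')$-differentially private with
$$\delta'=(6+3e^\epsilon)e^{-L}\le15e^{-L}=\delta .\qquad∎$$

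### B.3 Proof of Theorem 3.4

The function (3) is a loss with values in $[0,1]$. The point $\tilde x^*$ is a public function of $\tilde x$, so privacy follows from Theorem 3.3. The tolerance $\kappa\xi/4=\sigma\xi^2/16$ gives the stated radius $s$.

Evaluating $F$ at robustly feasible points shows that $2v_s(\theta)\le\kappa(1-\mathrm{OPT}_s(\theta))$. Hence, with probability one,
$$\kappa\big(1-f(\tilde x,\theta)\big)+\max_ig_i(\tilde x,\theta)_+\le\kappa\big(1-\mathrm{OPT}_s(\theta)\big)+\kappa\xi/2 .$$
Both terms on the left are non-negative. It follows that $f(\tilde x,\theta)\ge\mathrm{OPT}_s(\theta)-\xi/2$ and that $g_i(\tilde x,\theta)\le2\kappa$ for all $i$. Convexity of $g_i$ and concavity of $f$ then give
$$g_i(\tilde x^*,\theta)\le2\kappa-\sigma\xi/2=0,\qquad f(\tilde x^*,\theta)\ge(1-\tfrac\xi2)f(\tilde x,\theta)\ge\mathrm{OPT}_s(\theta)-\xi .\qquad∎$$

### B.4 Proof of Theorem 3.5

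If (P) is tractable, then (3) is a tractable loss with $m+1$ pieces. It therefore suffices to treat Algorithm 1. Every box below can be rescaled to a cube before Lemma A.3 is applied.

For fixed $x$, computing $\sup_{z\in B(\theta,j)}F(x,z)$ takes one concave maximization over a box for each piece $F_i$. The result is convex in $x$. Two nested uses of Lemma A.3(a) thus implement Step 2, and one use implements Step 5. The density in Step 3 is piecewise constant with $3r$ known breakpoints.

For Step 4, fix $x$ and let $G=(F(x,\cdot)-\ell)/\zeta$, so that $G\le1/\zeta$. We claim that
$$\sqrt{\mathcal E(G,\theta)}=\min_{y\ge0}\Big\{\|y\|_2+\sup_{z\in\Theta}\big[G(z)-\Pi_y(z-\theta)\big]_+\Big\}.\tag{10}$$
For admissible $y$ the second term vanishes. Conversely, suppose that it equals $t$. Since $\Pi_{\mathbf 1}\ge2p$, the vector $y+t\mathbf 1/(2p)$ is admissible, and its norm is at most $\|y\|_2+t$. This proves (10).

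Taking $y=0$ shows that the value of (10) is at most $1/\zeta$. For $\omega\in(0,1)$, restricting $y$ to $[\omega,2/\zeta]^{2p}$ therefore changes the value by at most $\omega\sqrt{2p}$. For such $y$, the bracket is non-positive unless
$$\|z-\theta\|_\infty\le\beta^{-1}\log\frac1{\zeta\omega},$$
and on that box $\Pi_y\le4p/(\zeta^2\omega)$.

For each piece $F_i$, the expression inside the bracket is concave in $z$. The objective of (10) is convex in $y$. Two nested uses of Lemma A.3(a) thus evaluate $W(x,\theta)$ in time polynomial in the number of digits required. Finally, $W(\cdot,\theta)$ is convex with values in $[0,\zeta^{-2}]$, so Lemma A.3(b) implements Step 4. ∎

### B.5 Proof of Theorem 3.6

Suppose that $Q\exp(-p/(8(s+1)^2))<0.01$. We use losses $F(x,z)=|x-\chi(z)|$ with $\chi:\Theta\to\{0,1\}$. Draw $\theta$ uniformly from $[0,100p]^p$ and $h$ uniformly from $\{\pm1\}^p$. Put $\theta'=\theta+h$ and
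$$\chi_1(z)=\mathbb I\{\|z-\theta\|_\infty\le s\},\qquad\chi(z)=\chi_1(z)\,\mathbb I\{h^T(z-\theta)\le p/2\}.$$

On input $\theta$ with $\chi_1$, the output must be at least $\frac34$, and the queries are independent of $h$. By Hoeffding's inequality, each query distinguishes $\chi$ from $\chi_1$ with probability at most $\exp(-p/(8(s+1)^2))$. So on input $\theta$ with $\chi$, the output is at least $\frac34$ with probability at least $0.99$.

On input $\theta'$ with the zero function, the output must be at most $\frac14$. A query $z$ with $\chi(z)=1$ satisfies $\|z-\theta'\|_\infty\le s+1$ and $h^T(z-\theta')\le-p/2$. The pair $(\theta',h)$ is within total variation $0.01$ of an independent pair, to which Hoeffding's inequality applies again. So on input $\theta'$ with $\chi$, the output is at least $\frac34$ with probability at most $0.02$.

Averaging the privacy inequality over $(\theta,h)$ gives $0.99\le0.02e^\epsilon+\delta$, which is false. ∎

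### B.6 Proof of Theorem 4.1

By Lemma 3.2(a), for all $x\in X$ and $\theta\in\mathbb R^p$,
$$\Big|V(x,\theta)-\sup_{z\in\Theta}\big[F(x,z)-\|z-\theta\|_\infty\big]\Big|\le\frac{\log(2p)}{2\beta}.\tag{11}$$
In particular, $V$ is bounded on bounded sets.

**Curvature.** Fix $h$ with $\|h\|_\infty\le1$, and write $V_t(x)=V(x,\theta+th)$. Take $t_0,t_1\in\mathbb R$ and $x_0,x_1\in X$, with midpoints $\bar t$ and $\bar x$. Apply Lemma 3.2 with $\tau=\frac12$ and $a=2\beta|t_1-t_0|$, so that
$$\frac{\log M}{2\beta}\le\frac{\beta(t_1-t_0)^2}4 .$$
Inequality (1) and the concavity of the logarithm give
$$\tfrac12\big[V_{t_0}(x)+V_{t_1}(x)\big]\le V_{\bar t}(x)+\beta(t_1-t_0)^2/4 .$$

Next let $G_i=\exp\big(\beta[F(x_i,\cdot)-V_{t_i}(x_i)]\big)$, which has energy one at $\theta+t_ih$. Let $\bar V=\frac12[V_{t_0}(x_0)+V_{t_1}(x_1)]$. By the convexity of $F$ and of the exponential,
$$\exp\big(\beta[F(\bar x,\cdot)-\bar V]\big)\le\tfrac12(G_0+G_1).$$
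By (2), the left side has energy at most $M$ at $\theta+\bar th$. This gives
$$V_{\bar t}(\bar x)\le\bar V+\beta(t_1-t_0)^2/4 .$$

A midpoint convex function that is bounded on bounded sets is convex. We conclude that $V_t(x)-\beta t^2$ is concave in $t$, and that $V_t(x)+\beta t^2$ is convex in $(x,t)$.

**Privacy.** Let $Z_t=\int_Xe^{-\eta V_t}$ and $\pi_t=e^{-\eta V_t}/Z_t$. For $\lambda>0$, put $\tau=\lambda/(1+\lambda)$. Then $(1-\tau)(-\lambda)+\tau=0$ and $(1-\tau)\lambda^2+\tau=\lambda$. Concavity gives
$$V_{-\lambda}+\lambda V_1\le(1+\lambda)V_0+\beta\lambda(1+\lambda).$$
Joint convexity and Lemma A.1 give
$$Z_{-\lambda}Z_1^\lambda\le e^{\eta\beta\lambda(1+\lambda)}Z_0^{1+\lambda}.$$
Together these imply
$$\int_X\pi_0\Big(\frac{\pi_0}{\pi_1}\Big)^\lambda\le e^{2\eta\beta\lambda(1+\lambda)}.$$
We have $2\eta\beta=\epsilon^2/(9L)$. For $\lambda=3L/\epsilon$, Markov's inequality bounds the $\pi_0$-probability that $\pi_0>e^\epsilon\pi_1$ by $e^{4L/3-3L}\le e^{-L}$. The mechanism is thus $(\epsilon,\delta/15)$-differentially private.

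**Accuracy.** Lemma A.2 gives $\mathbb E\,V(\tilde x,\theta)\le\inf_xV(x,\theta)+n/\eta$. For $\theta\in\Theta$, the supremum in (11) is at least $F(x,\theta)$. Applying (11) twice proves (4), with additive term
$$\frac n\eta+\frac{\log(2p)}\beta=\frac{\sqrt{72\,nL\log(2p)}}\epsilon\le\alpha-\frac12 .$$
In case (i), the supremum in (4) equals $F(x,\theta)$. In case (ii), points outside $B(\theta,s)$ contribute negative values to the supremum for $sF$. The first term on the right of (4) is then at most $s\,v_s(\theta)$, and we divide by $s$.

**Running time.** By homogeneity,
$$V(x,\theta)=\inf_{y\ge0,\ 0<\|y\|_2\le1}\ \sup_{z\in\Theta}\Big[F(x,z)-\frac1\beta\log\Pi_y(z-\theta)\Big].$$
For each piece $F_i$, the bracket is concave in $z$ and convex in $y$. For $\omega\le\frac14$, replacing $y$ by $(1-\omega)y+\omega\mathbf 1/\sqrt{2p}$ increases it by at most $2\omega/\beta$. We may therefore require $y\ge\omega\mathbf 1/\sqrt{2p}$. On that set,
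$$|\log\Pi_y(z-\theta)|\le\beta\operatorname{diam}(\Theta)+\log(2p/\omega).$$
Lemma A.3 now evaluates $V$ and samples from the density. Sampling to total variation $\min\{e^{-L},1/(4\sup|F|)\}$ keeps the privacy parameter below $\delta$ and adds at most $\frac12$ to the expected loss. ∎

### B.7 Proof of Theorem 4.2

Let $\Lambda=\log(1/\delta)$, and set
$$k=\Big\lfloor\log_2\frac pn\Big\rfloor,\quad K=\Big\lfloor\frac{n-1}k\Big\rfloor,\quad q=\Big\lfloor\frac\Lambda{4\epsilon}\Big\rfloor,\quad R=\Big\lfloor\sqrt{\frac K{288\Lambda}}\Big\rfloor,\quad T=32R,\quad H=kqT .$$
For large $C$, the hypotheses give $n\ge3$, $q\ge1$, $R\ge2$, $kK\ge n/4$, and $k\ge\frac14\log_2p$. Hence $H/500\ge\alpha^*$ if $c$ is small enough.

**The instance.** The database has $k$ groups of $qT$ records, and each record lies in $\{0,1\}^K$. Let $w_{jb}$ be the sum of bit $b$ over group $j$. The statistics are
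$$\theta_{b,\varsigma}=\sum_{j\in[k]}\varsigma_jw_{jb},\qquad b\in[K],\ \varsigma\in\{\pm1\}^k .$$
There are $K2^k\le p$ of them, and each has sensitivity one. Let $X=[0,qT]^{k\times K}$, $\Theta=[-H,H]^{K2^k}$, and
$$F_0(x,z)=\max_{b,\varsigma}\Big(\sum_j\varsigma_jx_{jb}-z_{b,\varsigma}\Big).$$
Unused variables and statistics bring the dimensions up to $n$ and $p$. The loss $F_0$ is tractable, 1-Lipschitz in $z$, and bounded by $2H$ in absolute value. At the true statistics,
$$F_0(x,\theta)=\max_b\sum_j|x_{jb}-w_{jb}|,$$
which has minimum zero.

Draw the groups independently, as follows. For each $b$, draw a bias uniformly from $[0,1]$, and then draw $T$ independent bits $a_{1b},\dots,a_{Tb}$ with that bias. The group consists of $q$ copies of each row $a_t=(a_{tb})_{b\in[K]}$. We will show that every $(\epsilon,\delta)$-differentially private output satisfies
$$\mathbb E\,F_0(\tilde x,\theta)\ge H/384 .\tag{12}$$

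**One group.** Fix a group $j$. Let $S_b=\sum_ta_{tb}$, which is uniform on $\{0,\dots,T\}$, and let $e_b=\tilde x_{jb}/q-S_b$. Suppose for contradiction that
$$\frac1K\sum_b\mathbb E|e_b|\le\frac{R-1}6 .\tag{13}$$

Let $\phi(e)$ be $e/R$ clipped to $[-1,1]$, and let $S_b^{-t}=S_b-a_{tb}$. Define the test statistic
$$Y_t=\sum_b\Big(a_{tb}-\frac{S_b^{-t}+1}{T+1}\Big)\,\phi\Big(\frac{\tilde x_{jb}}q-S_b^{-t}\Big).$$
Separate the rows with $a_{tb}=1$ from those with $a_{tb}=0$. The contribution of bit $b$ to $\sum_tY_t$ is then
$$\frac{S_b(T-S_b)}{T+1}\big[\phi(e_b+1)-\phi(e_b)\big]+\frac{S_b\,\phi(e_b+1)-(T-S_b)\,\phi(e_b)}{T+1}.$$
The second term is at least $-1$. The bracket is non-negative, and it equals $1/R$ when $|e_b|\le R-1$. By (13), the expected fraction of bits with $|e_b|>R-1$ is at most $\frac16$.

We also have $\mathbb E[S_b(T-S_b)]=T(T-1)/6$ and $S_b(T-S_b)\le T^2/4$. Since $T=32R\ge64$, it follows that
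$$\frac1T\sum_t\mathbb E\,Y_t\ge\frac KR\Big(\frac{T-1}{6(T+1)}-\frac1{24}\Big)-\frac KT\ge\frac K{12R}.$$
As $Y_t\le K$, some $t$ has $\mathbb P[Y_t\ge K/(24R)]\ge1/(24R)$.

Now run the mechanism with the $q$ copies of $a_t$ replaced by zeros, and compute $Y_t$ from this output and the original rows. Given the other rows and the output, the bits $a_{tb}$ are independent with means $(S_b^{-t}+1)/(T+1)$. By Hoeffding's inequality, the same event now has probability at most $\exp(-K/(288R^2))\le\delta$.

Apply group privacy to each database and average. This gives
$$\frac1{\sqrt{2n}}\le\frac1{24R}\le e^{q\epsilon}\delta+\frac{e^{q\epsilon}\delta}\epsilon\le\frac{2\delta^{3/4}}\epsilon\le2n^{-3/2},$$
which is false for $n\ge3$. So (13) fails for every group $j$.

**Conclusion.** The maximum over $b$ is at least the average. Summing over the groups gives
$$\mathbb E\,F_0(\tilde x,\theta)\ge\frac{kq(R-1)}6\ge\frac{kqR}{12}=\frac H{384}.$$
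This proves (12), and hence (i).

For (ii), take $F=\frac12+F_0/(4H)$. The point $x=w$ shows that $v_s\le\frac12+s/(4H)$. The assumed guarantee and (12) give
$$H/384\le s+4\cdot10^{-4}H,$$
and so $s\ge H/500\ge\alpha^*$.

For (iii), add a variable $x_0\in[0,4H]$, and let
$$f=1-\frac{x_0}{4H},\qquad g_{b,\varsigma}=\frac1{6H}\Big(\sum_j\varsigma_jx_{jb}-z_{b,\varsigma}-x_0\Big).$$
Assumption 2.2 holds with $\sigma=\frac12$ at the point $x=0$, $x_0=4H$. We may suppose that $s\le4H$, since otherwise there is nothing to prove. The point $x=w$, $x_0=s$ then shows that $\mathrm{OPT}_s\ge1-s/(4H)$. Every feasible output has $\tilde x_0\ge F_0(\tilde x,\theta)$, so the calculation for (ii) again gives $s\ge\alpha^*$. ∎
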